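# Minimum Age of Information of Multi-user FCFS Mobile Edge Computing Systems in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the leading term of the minimum average age of information (AoI) of a multi-user downlink mobile edge computing (MEC) system near its computing capacity. The system has $N$ homogeneous users, Poisson packet generation, light-tailed task sizes known to the base station, lossless first-come-first-served queues, and a link that is not the bottleneck. Let $\delta$ be the relative spare computing capacity, and let $p\in(0,1)$ be the fraction of the load that the local servers cannot carry. We compare three ways to choose the offloading ratio. (i) A fixed ratio gives an AoI of order at least $1/\delta$ for every $N$. (ii) If each packet's ratio is chosen when it is generated, the minimum is asymptotically a sum of explicit multiples of $\ln(1/\delta)$ and $1/(N\delta)$. (iii) If the choice may be deferred until the packet is served at the edge, the minimum is asymptotically an explicit nonlinear function of these two quantities. Both asymptotics hold uniformly in $N$ as $\delta\to0$. When $N\delta\ln(1/\delta)\to\infty$, the optimum has a phase transition at $p=1/2$. Below it, an asymptotically optimal policy keeps the edge delay negligible. Above it, almost all of the age must be spent waiting at the edge server, and deferral multiplies the minimum AoI by $(1-p)/p$.

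## I. Introduction

The age of information (AoI) is the time since the newest update available at a receiver was generated [1], [2]. It is known exactly for several Poisson sources that share one first-come-first-served (FCFS) queue [3]. When updates need computation, the AoI also depends on where that computation is done. Kuang et al. [4] compared local, edge and partial computing for one user of a mobile edge computing (MEC) system. An age-threshold rule for choosing between an edge server and a cloud server was analyzed in [5].

Tang, Sun, Yang and Zhou [6] asked how much work should be offloaded when many user equipments (UEs) share one base station (BS). In their downlink system, every packet passes through a shared edge server, a shared transmitter and a private local server. They found the fixed offloading ratio that minimizes the average peak AoI (PAoI), and observed numerically that it nearly minimizes the average AoI among fixed ratios. They also found partial computing most useful at high load. This leaves open the best AoI that offloading can achieve, since the BS need not treat all packets alike.

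The closest results on that question come from queueing control. Tsitsiklis and Xu [7] considered $N$ exponential servers helped by a central server that serves a longest queue. They showed that, when $N\to\infty$ first, the mean queue length grows only logarithmically in heavy traffic. Spencer, Sudan and Xu [8] studied the associated single-queue admission problem. They proved that knowledge of the future over a window of logarithmic length keeps the queue bounded, and Xu [9] proved that a window of this order is necessary. For a fixed number of parallel servers, the usual benchmark is a single pooled server [10].

In [7]–[9], jobs served locally never wait for the central server, and any knowledge of the future is free. In the system of [6], every packet waits in the edge queue. A packet that has waited for a time $d$ can be split with knowledge of the packets generated during that time. The BS can therefore obtain look-ahead, but it pays for it in age, and all UEs pay together. This paper solves the resulting trade-off in heavy traffic. Under the assumptions of Section II, which include homogeneous UEs, known task sizes and lossless in-order delivery, the contributions are as follows.

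- We find the leading term of the minimum average AoI over all causal offloading policies, uniformly in the number of UEs. With many UEs it is logarithmic in $1/\delta$, where $\delta$ is the spare capacity. Every fixed ratio gives at least order $1/\delta$.
- We find the corresponding term for policies that split each packet when it is generated. It is attained by a credit rule whose only parameters are $N$ and the server speeds.
- With many UEs, we prove a phase transition. If more than half of the load must be offloaded, every asymptotically optimal policy maintains a standing queue at the edge server. If less than half must be offloaded, none does.

Section II describes the system. Section III states the minimum AoI, and Section IV gives policies that attain it. Section V evaluates the formulas, and Section VI concludes. The main proofs are in the appendices.

## II. System Model and Average AoI

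The BS generates packets for UEs $U_1,\dots,U_N$ according to independent Poisson processes of rate 1. Packets are numbered in order of generation. Packet $j$ is generated at time $t_j$ and carries a task of size $X_j>0$. The sizes are i.i.d., independent of the generation processes, and distributed as $X$, where
$$\mathbb E X=1,\qquad \mathbb E X^2=m_2,\qquad \mathbb E e^{\alpha X}<\infty\ \text{ for some }\alpha>0 .$$
The unit rate and unit mean only fix the units of time and work.

Each local server has speed $\mu_h$, and the edge server has speed $\mu_B$. We write
$$\mu_h=q\in(0,1),\qquad p=1-q,\qquad \mu_B=N(p+\delta).$$
At least a fraction $p$ of the load must be offloaded, and the total computing speed is $N(1+\delta)$. Transmission times are independent and exponential with rate $\mu_D\ge\kappa N$, where $\kappa>1$.

As in the linear partitioning model of [6], [11], a packet with offloading ratio $p_j\in[0,1]$ receives work $p_jX_j$ at the edge server. It is then transmitted and receives the remaining work $S_j=(1-p_j)X_j$ at its local server. All queues are FCFS and initially empty, and no packet is dropped. A packet keeps its place in a queue even if it needs no work there, so each UE obtains its results in order. The transmitter and the local servers are work conserving.

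The analysis in [6] treats the two computation times of a packet as independent exponential variables. Here they are parts of one task whose size the BS knows. Our results on adaptive policies concern this known-size model.

### A. Computing Schemes

The edge server works only on the packet at the head of its queue. A policy decides when it works, when it pauses, and when it passes that packet to the transmitter. Policies may be randomized and need not be stationary or symmetric. They must be adapted to a filtration $(\mathcal F_t)$ containing the history of the system, including the sizes of all packets generated by time $t$. Packet generation after $t$ is independent of $\mathcal F_t$.

We distinguish three schemes.

1. *Fixed splitting:* all packets have the same deterministic ratio, as in [6].
2. *Early splitting:* $p_j$ is chosen at time $t_j$.
3. *Late splitting:* every causal policy is allowed.

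### B. Average AoI and PAoI

Let $\Delta_n(t)$ be $t$ minus the generation time of the last completed packet of $U_n$, with $\Delta_n(t)=t$ before the first completion. A bar denotes an average over the UEs. The average AoI of a policy is
$$\Delta=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\bar\Delta(s)\,ds .$$
Its infima over the three schemes are $\Delta_{\rm fix}\ge\Delta_{\rm early}\ge\Delta_{\rm late}$.

Let $s+G_n(s)$ be the completion time of the first packet of $U_n$ generated after $s$. Since delivery is in order, for $0\le s\le u$ we have $u-\Delta_n(u)\le s$ exactly when $u<s+G_n(s)$. Integrating over $s$ and $u$ gives
$$\int_0^t\Delta_n(u)\,du=\int_0^t\min\{G_n(s),\,t-s\}\,ds. \tag{1}$$

The average PAoI is one plus the mean delay. Following Little's law, we define it for a general policy as $\Omega=1+\limsup_t t^{-1}\int_0^t\mathbb E\bar Q(s)\,ds$, where $Q_n(s)$ is the number of unfinished packets of $U_n$. These are the packets generated in $(s-\Delta_n(s),s]$. Hence, for any $\eta\in(0,1)$, the quantity $|Q_n(s)-\Delta_n(s)|-\eta\Delta_n(s)$ is at most $\sup_{u\ge0}\{|\Pi(u)-u|-\eta u\}$ for a unit Poisson process $\Pi$. This supremum has finite mean, so every policy satisfies
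$$(1-\eta)\Delta-C_\eta\le\Omega\le(1+\eta)\Delta+C_\eta. \tag{2}$$

Throughout, $p$, $\kappa$ and the law of $X$ are fixed. Constants $C$ depend only on them, and constants $C_\eta$ may also depend on $\eta$. The notation $o(\cdot)$ refers to $\delta\to0$ with $\eta$ fixed, **uniformly in $N$, $\mu_D$ and the policy**. We write $f(r,s]=f(s)-f(r)$. Finally, $A_n(t)$ is the total size of the packets of $U_n$ generated by time $t$.

## III. Characterizing the Minimum Average AoI

The function $g(z)=qz-1+\mathbb Ee^{-zX}$ is strictly convex, with $g(0)=0$, $g'(0)=-p<0$ and $g(\infty)=\infty$. Let $\theta$ be its positive root, and put
$$\ell=\frac{\ln(1/\delta)}{\theta},\qquad b=\frac{m_2}{2N\delta},\qquad h_\ell(w)=w+\frac{p}{q^2}(\ell-pw)^+ .$$
With $Z$ an exponential variable of mean one, define
$$\Psi=\min_{y\ge\ell}\ \mathbb E\,h_\ell(y+bZ). \tag{3}$$

This minimum is explicit. Substitute $y=\ell/p-z$. Negative $z$ is never optimal, and $\mathbb E(z-bZ)^+=z-b(1-e^{-z/b})$ for $z\ge0$. Minimizing the resulting convex function over $0\le z\le q\ell/p$ gives
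$$\Psi=\frac{\ell}{p}+b-z_*+\frac{p^2}{q^2}\Big[z_*-b\big(1-e^{-z_*/b}\big)\Big], \tag{4}$$
where
$$z_*=\begin{cases}q\ell/p,&p\le 1/2,\\[2pt] \min\Big\{q\ell/p,\ b\ln\dfrac{p^2}{p-q}\Big\},&p>1/2.\end{cases}$$
We have $h_\ell(w)\ge w$, and the minimum of $h_\ell$ on $[\ell,\infty)$ is $\ell/\max\{p,q\}$. These facts and the choices $y=\ell$ and $y=\ell/p$ give
$$\max\Big\{\ell+b,\ \frac{\ell}{\max\{p,q\}}\Big\}\le\Psi\le\frac{\ell}{\max\{p,q\}}+b. \tag{5}$$

**Theorem 1.** *In the system of Section II, for every $N$ and $0<\delta<q$,*
$$\Delta_{\rm fix}\ge\frac{m_2(q-\delta)^2}{2q\delta}. \tag{6}$$
*As $\delta\to0$, uniformly in $N\ge1$,*
$$\Delta_{\rm early}=(1+o(1))\Big(\frac{\ell}{q}+b\Big) \tag{7}$$
*and*
$$\Delta_{\rm late}=(1+o(1))\,\Psi. \tag{8}$$
*Formulas (7) and (8) also hold for the minimum average PAoI.*

*Proof.* The lower bounds are proved in Appendix A. The upper bounds follow from Theorem 2 by letting $\eta\to0$. The statement about the PAoI follows from (2). ∎

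Three constraints explain (8). Let $w$ be the unfinished work per UE, $d$ the delay at the edge, and $G$ the total delay. To leading order,
$$d\le G,\qquad w\le qG+pd,\qquad w\ge\ell+qd. \tag{9}$$
The second says that the work now present is served at the edge for a time $d$ and locally for a time $G$. The third says that a UE needs a reserve $\ell$ against a lull in its own traffic, plus enough work to stay busy while new packets cross the edge queue. Without it, more than the spare capacity $\delta$ is wasted.

Eliminating $d$ gives $G\ge h_\ell(w)$. A policy can shift the law of $w$, but it cannot remove the approximately exponential fluctuation of mean $b$ caused by the total traffic. This leads to (3).

**Corollary 1.** *Let $\delta\to0$. If $N\delta\ln(1/\delta)\to0$, in particular if $N$ is fixed, then $\Delta_{\rm late}\sim\Delta_{\rm early}\sim m_2/(2N\delta)$. If $N\delta\ln(1/\delta)\to\infty$, then*
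$$\Delta_{\rm late}\sim\frac{\ln(1/\delta)}{\theta\max\{p,1-p\}},\qquad \frac{\Delta_{\rm late}}{\Delta_{\rm early}}\to\min\Big\{1,\frac{1-p}{p}\Big\}.$$

*Proof.* The two cases are $\ell/b\to0$ and $b/\ell\to0$. Apply (5), (7) and (8). ∎

For exponential sizes, $\theta=p/q$. The many-user optimum is then asymptotic to $p^{-1}\ln(1/\delta)$ for $p\le1/2$, and to $(1-p)p^{-2}\ln(1/\delta)$ for $p\ge1/2$.

The change at $p=1/2$ reflects a change in how the system must be operated. Let $d(s)\ge0$ be the time from $s$ until every packet generated by $s$ has left the edge server. By the *edge delay* $d$ of a policy we mean any weak limit point of $d(s)$, with $s$ uniform on $[0,t]$ and $t\to\infty$.

**Corollary 2.** *Let $\delta\to0$ and $N\delta\ln(1/\delta)\to\infty$. Take any family of policies with $\Delta/\Delta_{\rm late}\to1$. Then $d/\Delta_{\rm late}$ tends in probability to $0$ if $p<1/2$, and to $1$ if $p>1/2$.*

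*Proof.* See Appendix B. ∎

One unit of local delay provides a reserve of $q$ units of work. One unit of edge delay holds one unit of work per UE, of which $q$ is needed to cover that same delay. It therefore provides a reserve of $p$, and is the better choice exactly when $p>q$.

## IV. AoI Performance Optimization

We now give two policies. Neither uses feedback from the UEs.

### A. The Credit Policy

Each UE has a credit, initially zero. When packet $j$ is generated, every credit increases by
$$\frac{\mu_h}{\mu_B+N\mu_h}\,X_j .$$
The local part $S_j$ is the smaller of $X_j$ and the credit of the packet's UE, and it is subtracted from that credit. The edge server executes the rest and never pauses. This token-bucket rule is an early splitting policy. It needs neither the generation rate nor the size distribution.

### B. The Look-Ahead Policy

Fix a small $\eta>0$ and put
$$L=(1+\sqrt\eta)\ell,\qquad y=\frac\ell p-z_*+L-\ell,\qquad a=\frac q{1+\delta},\qquad c=1+(1-\eta)\delta .$$
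Note that $y\ge L$. The BS tracks the workload of a fictitious pooled queue,
$$\hat x(s)=\sup_{0\le r\le s}\big\{\bar A(r,s]-c(s-r)\big\}.$$
From it the BS computes a local backlog level $v$, a window length $K$ and a holding time $D$:
$$v(s)=\frac{\big(L-p(y+\hat x(s))\big)^+}{q},\qquad K(s)=\frac{L-v(s)}{p},\qquad D(s)=1+\frac{y+\hat x(s)-v(s)}{1+\delta}.$$
The target of $U_n$ is
$$B_n(s)=\max\Big\{\sup_{0\le u\le K(s)}\big(qu-A_n(s,s+u]\big),\ \ L+qK(s)-A_n(s,s+K(s)]\Big\}. \tag{10}$$
The first term is the backlog that avoids idling within the window. This idea comes from the no-job-left-behind rule of [8]. The second term leaves a reserve $L$ at the end of the window.

Let $\sigma=\bar A-v$. The BS keeps the counter
$$V_n(s)=B_n(0)+\sum_{j\text{ of }U_n:\ t_j\le s}S_j-a\,\sigma(0,s]. \tag{11}$$
For a packet $j$ of $U_n$, it chooses $S_j\in[0,X_j]$ to bring $V_n(t_j)$ as close as possible to $B_n(t_j)$. The edge server starts packet $j$ at time $t_j+D(t_j)$, or when packet $j-1$ leaves if that is later.

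To check causality, observe that $0\le v\le L$, $0\le K\le L/p$ and $y+\hat x-v\ge K$. Hence $D\ge K$ once $\delta L\le p$. Also $K(0)\le K(s)$ for all $s$. Thus every target used for packet $j$ is known when its service starts.

**Theorem 2.** *In the system of Section II, the following hold as $\delta\to0$, uniformly in $N$.*

*(a) The credit policy has $\Delta\le(1+o(1))(\ell/q+b)$.*

*(b) For every sufficiently small $\eta$, the look-ahead policy has $\Delta\le(1+C\sqrt\eta+o(1))\Psi$.*

*(c) The bound in (b) is also achieved by a policy under which the edge server never pauses.*

*Proof.* See Appendix C. ∎

## V. Numerical Results

The table evaluates the bound (6) and the leading terms of (7) and (8) for exponential sizes and $\delta=10^{-3}$. The unit is the mean time between two packets of one UE. These are formula values, not simulations. The last two columns omit lower-order terms, which can be significant when the entries are small.

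| $p$ | $N$ | Fixed (lower bound) | Early, $\ell/q+b$ | Late, $\Psi$ |
|---|---|---|---|---|
| 1/4 | 10 | 748 | 127.6 | 122.5 |
| 1/4 | 100 | 748 | 37.6 | 36.5 |
| 1/4 | 10000 | 748 | 27.7 | 27.7 |
| 3/4 | 10 | 248 | 109.2 | 102.3 |
| 3/4 | 100 | 248 | 19.2 | 12.6 |
| 3/4 | 10000 | 248 | 9.3 | 3.2 |

The bound for fixed splitting does not improve with $N$, because each local queue must absorb its own traffic fluctuations. The adaptive schemes pool these fluctuations at the edge server. Deferring the split adds little for $p=1/4$, whereas for $p=3/4$ its gain approaches a factor of three.

## VI. Conclusion

For homogeneous UEs, known light-tailed task sizes and lossless FCFS service, we found the leading term of the minimum average AoI as the spare computing capacity vanishes, uniformly in the number of UEs. With many UEs, a credit rule is asymptotically optimal if at most half of the load must be offloaded. Otherwise the BS must maintain an edge queue, which it can use to look ahead. Heterogeneous UEs, unknown task sizes and the exact optimum at moderate load are not covered. Neither are systems that drop or reorder packets.

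## Appendix A: Proof for the Lower Bounds in Theorem 1

Fix a policy with $\Delta<\infty$. Let $W_n(s)$ be the unexecuted work at time $s$ of the packets of $U_n$ generated by then. Put $w(s)=\bar W(s)$ and $G(s)=\bar G(s)$. Let $i(s)\in[0,1+\delta]$ be the total unused computing speed divided by $N$. Then
$$w(t)=\bar A(t)-(1+\delta)t+\int_0^ti(s)\,ds. \tag{12}$$
FCFS service gives $d(s)\le G_n(s)$ for every $n$. Work present at time $s$ is executed either at the edge by $s+d(s)$ or at local server $n$ by $s+G_n(s)$. Therefore
$$d\le G,\qquad w\le qG+(p+\delta)d\le(1+\delta)G. \tag{13}$$

Let $s$ be uniform on $[0,t]$ and independent of the system. For any $\Lambda>0$,
$$\min\{G(s),\Lambda\}\le \frac1N\sum_n\min\{G_n(s),N\Lambda\}.$$
Thus (1) gives $\limsup_t\mathbb E\min\{G(s),\Lambda\}\le\Delta$. With (13), this gives tightness. Choose $T_k\to\infty$ along which $(G,d,w,i)(s)$ converges in law, and denote the limit by $(G,d,w,i)$. It satisfies (13) and $\mathbb EG\le\Delta$. All time averages below are taken along $T_k$.

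The first lemma is the classical work decomposition [12], proved by the martingale method of [13], together with Kingman's heavy-traffic limit [14].

**Lemma 1.** *We have $\mathbb Ei=\delta$. Moreover, $w$ has the law of $x+y'$, where $x$ and $y'\ge0$ are independent and $x$ is the stationary workload of a queue with input $\bar A$ and speed $1+\delta$. The mean of $x$ is $b$, and there is a coupling with $\mathbb E|x-bZ|=o(b)$.*

*Proof.* For $z>0$, let $\psi(z)=N(1-\mathbb Ee^{-zX/N})$. By (12),
$$e^{-zw(t)}-\int_0^te^{-zw(s)}\big[z(1+\delta-i(s))-\psi(z)\big]ds$$
is a martingale. Take expectations at $T_k$, divide by $T_k$ and pass to the limit:
$$\big[z(1+\delta)-\psi(z)\big]\,\mathbb Ee^{-zw}=z\,\mathbb E[ie^{-zw}].$$
Dividing by $z$ and letting $z\to0$ gives $\mathbb Ei=\delta$. Hence
$$\mathbb Ee^{-zw}=\frac{\delta z}{z(1+\delta)-\psi(z)}\cdot\mathbb E\Big[\frac i\delta e^{-zw}\Big].$$
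The first factor is the Pollaczek–Khinchine transform of $x$, whose mean is $b$. The second is the transform of a nonnegative variable.

The transform of $x/b$ does not depend on $N$ and tends to $1/(1+z)$ as $\delta\to0$. Since $x/b$ and $Z$ are nonnegative with mean one, the coupling follows. ∎

Fix $\eta\in(0,1/6)$. If $b>\ell/\eta$, then
$$(1+\delta)\Delta\ge\mathbb Ew\ge b\ge(1-\eta/q)(\ell/q+b).$$
By (5), this suffices for both (7) and (8). For those two bounds we may therefore assume
$$b\le\ell/\eta,\qquad\text{that is,}\qquad N\delta\ge\eta m_2/(2\ell). \tag{14}$$
Put $\beta=g'(\theta)>0$, $u=(1-2\eta)\ell/\beta$, $\ell'=(1-3\eta)\ell$ and $\ell_1=(1-4\eta)\ell$. The next lemma yields the third constraint in (9).

**Lemma 2.** *Assume (14). Let $H_n(t)\ge0$ be $\mathcal F_t$-measurable. Suppose that, after time $t$, local server $n$ executes at most $H_n(t)$ work from packets generated by $t$. Then the upper time average of the probability of*
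$$\mathcal B(t)=\big\{\bar H(t)\le\ell^2,\ \ \bar H(t)+2\le\ell'+q\,d(t+u)\big\}$$
*is $o(1)$.*

*Proof.* Since $g(\theta)=0$, the variable $e^{-\theta(A_n(u)-qu)}$ has mean one and defines a tilted probability measure. Under that measure, $A_n(u)-qu$ has mean $-\beta u=-(1-2\eta)\ell$ and variance $O(\ell)$. For small $\delta$, it lies in $[-(1-\eta)\ell,-\ell']$ with tilted probability at least $1/2$. Undoing the tilt gives
$$\Pr\big(A_n(u)\le qu-\ell'\big)\ge\tfrac12e^{-\theta(1-\eta)\ell}=\tfrac12\delta^{1-\eta}.$$

Call $U_n$ *starved* if $H_n(t)\le\bar H(t)+1$ and $A_n(t,t+u]\le qu-\ell'$. On $\{\bar H(t)\le\ell^2\}$, Markov's inequality shows that at least $N/(\ell^2+1)$ UEs meet the first condition. Given $\mathcal F_t$, the number of starved UEs is then binomial with mean at least $2J$, where
$$J=\frac{N\delta^{1-\eta}}{4(\ell^2+1)} .$$
By Chebyshev's inequality, this number is below $J$ with conditional probability at most $2/J$. By (14), $J\to\infty$.

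Let $d'=(\bar H(t)+2-\ell')^+/q$. On $\mathcal B(t)$ we have $d'\le d(t+u)$. Since the edge queue is FCFS, no packet generated after $t+u$ reaches a UE before $t+u+d'$. During $[t,t+u+d']$, a starved UE can therefore execute at most $\bar H(t)+1+qu-\ell'$ work. Its capacity over that interval is
$$q(u+d')\ge\bar H(t)+2+qu-\ell'.$$
Each starved UE thus wastes at least one unit of capacity within $[t,t+u']$, where $u'=u+(\ell^2+2)/q$. Consequently,
$$J\big(\Pr(\mathcal B(t))-2/J\big)\le N\,\mathbb E\int_t^{t+u'}i(s)\,ds .$$
The right side has time average $N\delta u'$ by Lemma 1. The upper time average of $\Pr(\mathcal B(t))$ is at most $2/J+4\delta^\eta u'(\ell^2+1)=o(1)$. ∎

### Late splitting

Apply Lemma 2 with $H_n=W_n$. By (12),
$$w(t+u)\ge w(t)+\bar A(t,t+u]-(1+\delta)u.$$
The variable $\bar A(t,t+u]$ has mean $u$ and variance $m_2u/N$, which is $o(1)$ by (14). Also $\delta u=o(1)$. Hence $w(t+u)\ge w(t)-1$ with probability $1-o(1)$.

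When that inequality holds and $\delta$ is small, the conditions $w(t+u)<\ell^2-1$ and $w(t+u)<\ell_1+q\,d(t+u)$ imply $\mathcal B(t)$. These conditions define an open set, so the limit law satisfies
$$\Pr\big(w<\ell^2-1,\ \ w<\ell_1+qd\big)=o(1). \tag{15}$$

In particular, $\Pr(w<\ell_1)=o(1)$. By (14) and Lemma 1, $\Pr(x\le\eta\ell)\ge1-e^{-\eta^2}-o(1)$. Independence of $x$ and $y'$ now gives $\Pr(y'<\ell_1-\eta\ell)=o(1)$. Therefore
$$\mathbb E(\ell-y')^+\le5\eta\ell+o(\ell). \tag{16}$$

On $\{w\ge\ell_1+qd\}$, (13) gives
$$(q+\delta)G\ge w-pd\ge w-\frac pq(w-\ell_1).$$
Dividing by $q$ and using $q-p=q^2-p^2$, we obtain
$$(1+\delta/q)G\ge w+\frac p{q^2}(\ell_1-pw).$$
We always have $(1+\delta/q)G\ge w$, and $h_{\ell_1}(w)=w$ for $w\ge\ell^2-1$ when $\delta$ is small. Thus $(1+\delta/q)G\ge h_{\ell_1}(w)$ outside the event in (15). On that event the inequality fails by at most $p\ell/q^2$.

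The function $h$ is Lipschitz in both its argument and its subscript. Lemma 1 and (16) give, with $Z$ independent of $y'$,
$$\begin{aligned}(1+\delta/q)\Delta&\ge\mathbb Eh_{\ell_1}(x+y')-o(\ell)\\&\ge\mathbb Eh_\ell\big(\max\{y',\ell\}+bZ\big)-C\eta\ell-o(\ell+b)\\&\ge\Psi-C\eta\ell-o(\ell+b).\end{aligned}$$
Since $\Psi\ge\ell+b$ and $\eta$ is arbitrary, the lower bound in (8) follows.

### Early splitting

Let $H_n(t)$ be the unexecuted part of the local shares $S_j$ of the packets of $U_n$ generated by $t$. It is $\mathcal F_t$-measurable because the policy splits early. Put $w^{\rm l}=\bar H$ and $w^{\rm e}=w-w^{\rm l}$. Then
$$w^{\rm l}\le qG,\qquad w^{\rm e}\le(p+\delta)d.$$
Passing to a subsequence, include $w^{\rm l}$ and $w^{\rm e}$ in the limit law.

Let $\Lambda=\ell+\ell/\eta^2$. Outside $\mathcal B(t)$, either $w^{\rm l}(t)>\ell^2$ or $q\,d(t+u)\le w^{\rm l}(t)-\ell_1$. For small $\delta$, both cases give
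$$\min\{w^{\rm e}(t+u),\Lambda\}\le\min\Big\{\frac{p+\delta}q\big(w^{\rm l}(t)-\ell_1\big)^+,\Lambda\Big\}.$$
Both sides are bounded continuous functions of the state, so their time averages pass to the limit. Also $w^{\rm l}(t)<\ell_1$ implies $\mathcal B(t)$, so $\Pr(w^{\rm l}<\ell_1)=o(1)$. It follows that
$$\mathbb E\min\{w,\Lambda\}\le\mathbb Ew^{\rm l}+\frac{p+\delta}q\big(\mathbb Ew^{\rm l}-\ell_1\big)+o(\ell)\le(1+\delta)\Delta-\frac pq\ell_1+o(\ell).$$
On the other hand, Lemma 1, (14) and (16) give
$$\mathbb E\min\{w,\Lambda\}\ge\ell+b\big(1-e^{-1/\eta}\big)-5\eta\ell-o(\ell+b).$$
Combining these bounds yields $(1+\delta)\Delta\ge\ell/q+b-(C\eta+o(1))(\ell+b)$. This proves the lower bound in (7).

### Fixed splitting

Let all ratios equal $r$. If $r\ge p+\delta$, the edge queue has load at least one. Then $d(s)\to\infty$ in probability, so $\Delta=\infty$.

Otherwise, removing the edge and transmission delays can only advance completions. Thus $G_n(s)$ is at least the virtual waiting time of an M/G/1 queue with arrival rate 1 and service time $(1-r)X/q$. This queue is unstable if $r\le p$. If $p<r<p+\delta$, its stationary mean waiting time is
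$$\frac{m_2(1-r)^2}{2q(r-p)}\ge\frac{m_2(q-\delta)^2}{2q\delta}.$$
Truncating $G_n$ in (1) and then removing the truncation proves (6). The same argument applies when the edge and local times are independent, as in [6]. ∎

## Appendix B: Proof for Corollary 2

Choose the sequence $T_k$ of Appendix A to realize the given limit point $d$. Since $b/\ell\to0$, condition (14) eventually holds for every fixed $\eta$. Moreover, $\mathbb Ew\le(1+\delta)\Delta=O(\ell)$, so $\Pr(w\ge\ell^2-1)\to0$. By (13) and (15), with probability tending to one,
$$(q+\delta)G\ge\ell_1+(q-p)d,$$
or equivalently,
$$(p+\delta)G\ge\ell_1+(p-q)(G-d).$$

If $p<q$, then $\mathbb EG\le(1+o(1))\ell/q$. Take expectations in the first inequality on the event where it holds, and let $\eta\to0$. This gives $d/\ell\to0$ in probability.

If $p>q$, then $\mathbb EG\le(1+o(1))\ell/p$. Since $G\ge d$, the second inequality gives in the same way $(G-d)/\ell\to0$ and $pG/\ell\to1$ in probability. Corollary 1 completes the proof. ∎

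## Appendix C: Proof for Theorem 2

We treat both policies at once. In Section IV-B, replace $y$ by $L$ and $v$ by the constant $L$. Then $K=0$ and $B_n=L$, and $L-V_n$ is exactly the credit of Section IV-A. The result is the credit policy with added holding times. Removing holding times can only advance completions, so it suffices to analyze this version.

Take $\eta$ sufficiently small, depending only on $p$, $\kappa$ and the law of $X$. Assume $\delta\le\eta$ and $\delta L\le p$.

### Traffic envelopes

We use random linear envelopes, in the spirit of [15]. Write the transmission time of packet $j$ as $X'_j/\mu_D$, and define $A'_n$ like $A_n$ with $X'_j$ in place of $X_j$. For integers $k\ge0$, put
$$\xi_n(k)=1+\sup_{r\ge0}\Big\{|A_n(r)-A_n(k)-r+k|+|A'_n(r)-A'_n(k)-r+k|-\eta|r-k|\Big\},$$
and let $\xi_n(s)=\xi_n(\lfloor s\rfloor)$. For all $r,r',s\ge0$,
$$|A_n(r')-A_n(r)-(r'-r)|\le\eta\big(|r-s|+|r'-s|\big)+2\xi_n(s). \tag{17}$$
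The same holds for $A'_n$, and for the averages $\bar A$ and $\bar A'$ with $\bar\xi$ in place of $\xi_n$. The triangle inequality also gives
$$\xi_n(r)\le2\xi_n(s)+2\eta(|r-s|+1). \tag{18}$$

For $r\le r'$, the definition of $\hat x$ implies
$$|\hat x(r,r']|\le\sup_{r\le t\le r'}\big|\bar A(t,r']-c(r'-t)\big|.$$
Also, $v$ is a $(p/q)$-Lipschitz function of $\hat x$, and $|a-q|\le\eta$. Hence there is a constant $C_0$, depending only on $p$, such that for all $r,s\ge0$,
$$|\hat x(r)-\hat x(s)|+|v(r)-v(s)|+\big|a(\sigma(r)-\sigma(s))-q(r-s)\big|\le C_0\big(\eta|r-s|+\bar\xi(s)\big). \tag{19}$$

Put $q'=q+C_0\eta<1$ and define
$$\zeta_n(k)=\sup_{0\le r\le k}\big\{q'(k-r)-A_n(r,k]\big\},\qquad \zeta_n(s)=\zeta_n(\lfloor s\rfloor).$$
Then $q'(s-r)-A_n(r,s]\le\zeta_n(s)+1$ for $r\le s$. Finally, let
$$\chi_n(s)=\bar\xi(s)+(\zeta_n(s)-L)^+,\qquad \varepsilon=\frac{\eta\delta}{1+\delta}.$$

**Lemma 3.** *For a fixed constant $C_1>0$, let $M_n(s)=\sup_{r\ge0}\{C_1\chi_n(r)-\varepsilon|r-s|\}$. Uniformly in $s$,*
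$$\mathbb E\xi_n(s)\le C_\eta,\qquad \mathbb EM_n(s)\le C_\eta(1+\ell/N)=o(\ell+b).$$

*Proof.* The variable $\xi_n(k)-1$ is at most a sum of eight one-sided suprema of centered compound Poisson processes with added drift $-\eta/2$. Each has an exponential tail by the exponential maximal inequality. Thus $\mathbb Ee^{\gamma\xi_n(k)}\le e^{\gamma c_\eta}$ for some $\gamma,c_\eta>0$ that do not depend on $k$, $N$ or $\delta$. This proves the first bound.

The variables $\xi_n(k)$ are independent over $n$. With $z_0=c_\eta+\ln(1/\delta)/(\gamma N)$, Chernoff's bound gives
$$\Pr\big(\bar\xi(k)>z_0+z\big)\le\delta e^{-\gamma z},\qquad z\ge0 .$$

Let $\vartheta=\theta/(1+\sqrt\eta)$. Since $g(\vartheta)=-g'(\theta)\theta\sqrt\eta+O(\eta)$, we have $g(\vartheta)+C_0\eta\vartheta\le0$ for small $\eta$. Thus $e^{\vartheta(q't-A_n(t))}$ is a supermartingale. Time reversal and the maximal inequality give
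$$\Pr\big(\zeta_n(k)>L+z\big)\le e^{-\vartheta(L+z)}=\delta e^{-\vartheta z}.$$

Hence $\Pr(\chi_n(k)>z_0+z)\le2\delta e^{-\gamma'z}$, where $\gamma'=\min\{\gamma,\vartheta\}/2$. Bounding the supremum by a sum,
$$\mathbb EM_n(s)\le C_1z_0+\sum_{k\ge0}\mathbb E\Big[C_1(\chi_n(k)-z_0)-\varepsilon(|k-s|-1)^+\Big]^+\le C_1z_0+C_\eta\frac\delta\varepsilon .$$
Finally, $\delta/\varepsilon\le2/\eta$ and $\ell/N=2\delta\ell b/m_2=o(b)$. ∎

### Tracking the targets

**Lemma 4.** *For every $n$ and $s\ge0$,*
$$|V_n(s)-v(s)|\le C\big(\eta L+\xi_n(s)+\bar\xi(s)\big) \tag{20}$$
*and*
$$V_n(s)\ge-C\big(\eta L+\chi_n(s)\big). \tag{21}$$

*Proof.* If each increment of $A_n$ in (10) is replaced by the length of its interval, $B_n(r)$ becomes $\max\{0,L-pK(r)\}=v(r)$. By (17) and (19), for $r\le s$,
$$|B_n(r)-v(s)|\le C\big(\eta(s-r)+\eta L+\xi_n(s)+\bar\xi(s)\big). \tag{22}$$

Let $r$ be the last generation time in $(0,s]$ of a packet of $U_n$ with $S_j>0$, or $r=0$ if there is none. Then $V_n(r)\le B_n(r)$, and
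$$V_n(s)\le B_n(r)-a\,\sigma(r,s].$$
Apply (19) and (22). The coefficient of $s-r$ is at most $-q+C\eta\le0$, which gives the upper bound on $V_n-v$ in (20).

Next, let $r$ be the last such time with $S_j<X_j$, or $r=0$ if there is none. Then $V_n(r)\ge B_n(r)$, and all packets of $U_n$ in $(r,s]$ are entirely local. By (19),
$$V_n(s)\ge B_n(r)+A_n(r,s]-q'(s-r)-C_0\bar\xi(s). \tag{23}$$
Apply (17) and (22). The coefficient of $s-r$ is at least $p-C\eta\ge0$, which completes (20).

For (21), use (10) in (23). If $s-r\le K(r)$, the first term of (10) gives
$$V_n(s)\ge-C_0\eta K(r)-C_0\bar\xi(s).$$
If $s-r>K(r)$, the second term gives
$$V_n(s)\ge L-\Big[q'\big(s-r-K(r)\big)-A_n(r+K(r),s]\Big]-C_0\eta K(r)-C_0\bar\xi(s).$$
The bracket is at most $\zeta_n(s)+1$. Since $K\le L/p$ and $\bar\xi\ge1$, (21) follows. ∎

### Completion times

Consider a packet of $U_n$ generated at time $s_4$. Unrolling the three FCFS recursions expresses its completion time as
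$$F=\max\big\{s_1+D(s_1)+T_B+T_D+T_U\big\}.$$
The maximum is over generation times $s_1\le s_2\le s_3\le s_4$, with $s_3$ belonging to $U_n$. Here $T_B$ is the total edge time of the packets generated in $[s_1,s_2]$, and $T_D$ is the total transmission time of those generated in $[s_2,s_3]$. The term $T_U$ is the total local time of the packets of $U_n$ generated in $[s_3,s_4]$.

*Edge time.* By (11), the offloaded work generated in $(s_1,s_2]$, divided by $N$, equals
$$(1-a)\,\sigma(s_1,s_2]+(v-\bar V)(s_1,s_2].$$
The packet at $s_1$ adds at most $2\bar\xi(s_1)$, by (17). We have $(1-a)/(p+\delta)=1/(1+\delta)$. Averaging (20) over $n$ therefore gives
$$T_B\le\frac{\sigma(s_1,s_2]}{1+\delta}+C\big(\eta L+\bar\xi(s_1)+\bar\xi(s_2)\big).$$

*Transmission time.* By (17), $T_D\le[(1+\eta)(s_3-s_2)+2\bar\xi(s_3)]/\kappa$. Since $\kappa>1$ and $\eta$ is small, (19) gives
$$T_D\le\frac{\sigma(s_2,s_3]}{1+\delta}+C\bar\xi(s_3).$$

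*Local time.* By (11),
$$qT_U=V_n(s_4)-V_n(s_3-)+a\big(\sigma(s_4)-\sigma(s_3-)\big).$$
Almost surely no generation time is an integer, so (21) bounds $V_n(s_3-)$ in terms of $\chi_n(s_3)$. The jump of $\sigma$ at $s_3$ is bounded by (19). With (20), we obtain
$$T_U\le\frac{\sigma(s_3,s_4]}{1+\delta}+\frac{v(s_4)}q+C\big(\eta L+\chi_n(s_3)+\xi_n(s_4)+\bar\xi(s_4)\big).$$

The definition of $\hat x$ gives $\bar A(s_1,s_4]\le c(s_4-s_1)+\hat x(s_1,s_4]$. Since $c/(1+\delta)=1-\varepsilon$,
$$s_1+D(s_1)+\frac{\sigma(s_1,s_4]}{1+\delta}\le s_4+D(s_4)-\varepsilon(s_4-s_1).$$
Add the three estimates. For a suitable constant $C_1$, the terms $\bar\xi(s_k)$ and $\chi_n(s_3)$, together with $-\varepsilon(s_4-s_1)$, contribute at most $M_n(s_4)$. Hence
$$F-s_4\le y+\hat x(s_4)+\frac pq\,v(s_4)+C\big(\eta L+\xi_n(s_4)\big)+M_n(s_4). \tag{24}$$

Now fix $s$, and let $s_4$ be the first generation time of $U_n$ after $s$. By (17), $s_4-s\le4\xi_n(s)$. Use (18), (19) and the fact that $M_n$ is $\varepsilon$-Lipschitz to move the right side of (24) from $s_4$ to $s$:
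$$G_n(s)\le y+\hat x(s)+\frac pq\,v(s)+C\big(\eta L+\xi_n(s)+\bar\xi(s)\big)+M_n(s). \tag{25}$$

### Conclusion of the proof

The workload $\hat x(s)$ increases stochastically to its stationary version $\hat x$. By the last statement of Lemma 1, with $(1-\eta)\delta$ in place of $\delta$, its mean is $b/(1-\eta)$, and it can be coupled so that $\mathbb E|\hat x-bZ|\le C\eta b+o(b)$. We now combine (1), (25) and Lemma 3.

For the credit policy, $y=v=L$, and therefore
$$\Delta\le \frac Lq+\frac b{1-\eta}+C\eta L+o(\ell+b).$$
The credit policy does not depend on $\eta$, so letting $\eta\to0$ proves (a).

For the look-ahead policy, $y+\hat x+(p/q)v=h_L(y+\hat x)$. The minimizer in (3) is $y-(L-\ell)$, and $L-\ell=\sqrt\eta\,\ell$. Since $h$ is Lipschitz,
$$\Delta\le\mathbb Eh_L(y+\hat x)+C\eta L+o(\ell+b)\le\Psi+\big(C\sqrt\eta+o(1)\big)(\ell+b).$$
With (5), this proves (b).

For (c), the BS simulates the look-ahead policy. The real edge server works on its head packet until either the task is finished or the packet's simulated departure time arrives. By induction on $j$, each packet starts and leaves no later than in the simulation, and receives at least as much edge work. Completion times are nondecreasing in the edge departure times and the local shares, so the AoI does not increase. ∎
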